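# A Short Proof of an Upper Bound on Checking Test Complexity for Almost All Cographs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A checking test for a cograph G is a set of vertex pairs on which no other cograph agrees with G. Zubkov, Chistikov and Voronenko proved that almost all cographs on n labeled vertices have checking tests of length at most $4n\log_2 n\cdot(1+o(1))$. We give a short proof of this theorem that uses only the representation of cographs by cotrees. A single double count shows that the average length of a shortest test is at most $8(n-1)$, and Markov's inequality does the rest. In particular, the order $n\log n$, which was conjectured to be optimal, is not.**

***Keywords*—cograph, cotree, checking test, teaching, double counting, read-once Boolean function.**

## I. Introduction

In a checking test problem, an unknown object is promised to belong to a given class, and we are told which member of the class it is supposed to be. The task is to confirm or refute this claim by inspecting as little of the object as possible. In learning theory, such a test is known as a teaching sequence [4].

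Here the objects are *cographs*, the graphs with no induced path on four vertices [3]. Fix a vertex set $X=\{x_1,\dots,x_n\}$ with $n\ge2$. A set $F$ of pairs of vertices is a *checking test* for a cograph $G$ on $X$ if every other cograph on $X$ differs from $G$ on some pair in $F$. The least size of such a set is the *checking test complexity* of $G$, denoted by $L(G)$.

Although $L(G)$ can be as large as $\binom n2$, Zubkov, Chistikov and Voronenko [8] showed that it is usually much smaller. Our purpose is to give a simpler proof of their main result.

**Theorem 1** ([8])**:** *Almost all cographs $G$ on $n$ vertices satisfy*

$$L(G)\le 4n\log_2 n\cdot(1+o(1)).$$

We derive it from a stronger statement that is easier to prove.

**Theorem 2:** *For every $n\ge2$, the average of $L(G)$ over all cographs on $X$ is at most $8(n-1)$.*

The proof in [8] starts from an exact formula for $L(G)$ established in earlier work. It bounds the maximum degree of a typical cotree through an encoding by ordered binary trees. It then estimates the formula by contracting edges, splitting nodes into two classes by degree, and maximizing a sum of squares. None of these steps is needed below. We write down a test directly and count its pairs over all trees at once.

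## II. Preliminaries and related results

A *tree on $X$* is a rooted unordered tree with leaf set $X$ whose internal nodes are unlabeled and have at least two children each. It has at most $n-1$ internal nodes, and hence at most $2n-2$ non-root nodes. We identify each node with the set of leaves of the subtree rooted at it. Distinct nodes with the same parent are *siblings*.

A *cotree* is a tree on $X$ whose internal nodes are coloured 0 and 1 so that adjacent internal nodes have different colours. It defines a graph on $X$ in which two vertices are adjacent iff their lowest common ancestor has colour 1. The only external fact used in proving Theorems 1 and 2 is the classical one that *this is a bijection between cotrees and cographs on $X$* [3].

Thus every tree on $X$ underlies exactly two cographs, which are complements of each other. Two further consequences are immediate. We write $G[Y]$ for the subgraph of $G$ induced by $Y$.

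- **(a)** Let $A$ be a node of the cotree of $G$. If $A$ is a leaf or has colour 1, then $G[A]$ is connected. If $A$ is a leaf or has colour 0, then the complement of $G[A]$ is connected.
- **(b)** If $H$ is a cograph and $Y$ is a set of at least two of its vertices, then $H[Y]$ or its complement is disconnected. Indeed, the children of the lowest common ancestor of $Y$ split $Y$ into at least two parts, and the pairs joining different parts are all edges or all non-edges.

The closest earlier work, besides [8], is that of Voronenko and Chistikov [7], which we quote from the account in [8]. Their exact formula can be written as

$$L(G)=\sum_{v}\binom{d(v)}2+\sum_{\{u,v\}}(d(u)-1)(d(v)-1).$$

Here $d(v)$ is the number of children of $v$, and the sums run over the internal nodes of the cotree and over the edges between them. Our Lemma 2 is a weak form of this formula. We claim no novelty for it, and prove it directly so that the formula is not needed.

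The new step is Lemma 1. It uses the subtree prune and regraft operation familiar from phylogenetics [1]. Comparing two sets by counting local modifications between them is the standard switching method [5].

Random cographs have also been studied by Bassino et al. [2], using generating functions, and by Stufler [6], who describes their cotrees as conditioned Galton–Watson trees. That description makes a linear average plausible, but we have not found Theorem 2 in the literature, and we use neither technique.

## III. A counting argument on trees

Call an ordered pair $(B,C)$ of nodes of a tree $T$ *close* if $B$ is a sibling of $C$ or a sibling of the parent of $C$. Let $m(T)$ be the number of close pairs in $T$. In this section we show that $m(T)$ is linear on average. In the next we show that one query per close pair is enough for a test.

*Remark 1:* As in [8], cographs are labeled and all cographs on $X$ have equal weight. A property holds for *almost all* cographs if the proportion of those that lack it tends to 0 as $n\to\infty$.

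**Lemma 1:** *The average of $m(T)$ over all trees on $X$ is at most $8(n-1)$.*

*Proof:* Let $t$ be the number of trees on $X$. We count the triples $(T,B,C)$ in which $(B,C)$ is a close pair of $T$. Given a triple, detach from $T$ the subtree $S$ rooted at $B$. If the former parent of $B$ is left with one child, delete that parent and put the child in its place. Call the remaining tree $R$. It may be a single leaf, and it has $C$ as a node. Group the triples according to the value of $(S,R,C)$.

*Each group has at most four triples.* In $T$, the node $B$ has a sibling $A$ that is either $C$ or the parent of $C$. The subtree rooted at $A$ is left intact, so in $R$ too, $A$ is either $C$ or the parent of $C$. The tree $T$ is recovered from $R$ by attaching $S$ either to the parent of $A$ or to a new node inserted directly above $A$. This leaves at most $2\cdot2$ possibilities.

*There are at most $(2n-2)t$ groups.* Each group contains a triple in which $B$ is the only sibling of $C$, obtained by attaching $S$ to a new node inserted directly above $C$. A triple of this kind is determined by its tree and the non-root node $C$.

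Hence there are at most $4(2n-2)t$ triples. ∎

## IV. Upper bounds on test length

**Lemma 2:** *If $T$ is the tree underlying a cograph $G$, then $L(G)\le m(T)$.*

*Proof:* Choose a vertex $r(A)\in A$ for each node $A$ of $T$, and put

$$F=\bigl\{\{r(B),r(C)\} : (B,C)\text{ is a close pair of }T\bigr\}.$$

Let $H$ be a cograph that agrees with $G$ on $F$. We prove by induction on $|P|$ that $H[P]=G[P]$ for every node $P$ of $T$. At the root this gives $H=G$, as required.

The claim is trivial for leaves, so let $P$ be internal. Complementing both $G$ and $H$ changes neither $T$ nor $F$, so we may assume that $P$ has colour 0. By induction, $H$ and $G$ agree inside each child of $P$. Let $A$ and $B$ be distinct children of $P$. The graph $G$ has no edges between them, and we must show the same for $H$.

Let $K$ be the complement of $H[A\cup B]$. Let $C$ be any child of $A$, or $A$ itself if $A$ is a leaf. Then $C$ is a leaf or has colour 0, so $K[C]$ is connected by (a). The pair $(B,C)$ is close, so $\{r(B),r(C)\}$ is a non-edge of $H$, as it is of $G$, and is therefore an edge of $K$. These sets $C$ cover $A$, so every vertex of $A$ is joined to $r(B)$ by a path in $K$. Symmetrically, every vertex of $B$ is joined to $r(A)\in A$. Thus $K$ is connected.

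By (b), $H[A\cup B]$ is disconnected. But $H[A]=G[A]$ and $H[B]=G[B]$ are connected by (a), so $H$ has no edges between $A$ and $B$. ∎

*Proof of Theorems 1 and 2:* Each tree underlies exactly two cographs, so Lemmas 1 and 2 give Theorem 2. By Markov's inequality, the proportion of cographs with $L(G)>4n\log_2 n$ is at most

$$\frac{8(n-1)}{4n\log_2 n}<\frac{2}{\log_2 n}.$$

This tends to 0, which proves Theorem 1. ∎

*Remark 2:* A supplement to the theorem [8, Remark 4] states that, for each $c>0$, the bound $L(G)\le4(c+1)n\log_2 n$ fails for a proportion $O(n^{-c})$ of cographs. This also has a short proof. Put $k=\lceil(c+1)\log_2 n\rceil\ge2$. If no node of $T$ has more than $k$ children, then each non-root node is the second member of at most $2(k-1)$ close pairs. Lemma 2 then gives

$$L(G)\le 4n(k-1)\le4(c+1)n\log_2 n.$$

Suppose instead that some node has $d>k$ children. Gather any proper subset of at least two of them under a new child of that node. This produces $2^d-d-2\ge2^{k-1}$ different trees. Each tree is produced from fewer than $n$ trees, since the operation is undone by contracting an edge between internal nodes. The exceptional trees therefore form a proportion at most $n/2^{k-1}\le2n^{-c}$.

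The application to Boolean functions in [8] is strengthened as well. A function is *read-once* over a basis if it has a formula over that basis with no repeated variable. A checking test for it is a set of inputs that distinguishes it from all other read-once functions of the same variables.

We use the following result of [7], as stated in [8]. The read-once functions over $\{\vee,\oplus\}$ that depend on all variables in $X$ correspond bijectively to the cographs on $X$. The function corresponding to $G$ has a checking test of size at most $L(G)+n+1$, even if the alternatives are all read-once functions over the basis of all two-variable functions. Together with Theorem 2, this gives the following.

**Corollary 1:** *The read-once functions over $\{\vee,\oplus\}$ that depend on all variables in $X$ have average checking test complexity at most $9n-7$. This holds with alternatives over either of the two bases.*

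## V. Discussion

Theorem 2 has the right order of growth, since every cograph satisfies $L(G)\ge2n-3$ (see [8, Section II]). We have not tried to optimize the constant 8.

The logarithm plays no special role in the proof of Theorem 1. For any function $\omega(n)\to\infty$, Markov's inequality gives $L(G)\le n\,\omega(n)$ for almost all cographs, and likewise for the functions of Corollary 1. Taking $\omega(n)=\log\log n$ disproves the conjecture in [8, Section V] that the bounds of order $n\log n$ are optimal up to a constant factor. The logarithm arose there from charging every node according to the largest degree in the cotree, a loss that averaging avoids.
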